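# Short Proofs for Parallel Feedforward Compensation: Passivation of Linear Agents and Synchronization with Indefinite Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the two main theorems of Li, Lestas and Qiu on parallel feedforward compensators (PFCs). The first gives explicit gains for a stable PFC that passivates a strictly proper, input feedforward passive linear system with symmetric residues. We replace its two frequency-response calculations by one norm estimate: a product of two or more first-order lags is dominated by the real parts of its factors. The estimate treats real, complex and repeated stable poles together. It also gives a weaker condition on the gains, and it covers nonsymmetric residues if nonsymmetric gains are allowed. The second theorem concerns passive agents with positive definite, radially unbounded storage functions, coupled in a well-posed loop over a balanced signed graph whose Laplacian has a simple zero eigenvalue. Their outputs synchronize if a stable PFC has a sufficient excess of passivity. We obtain this from one dissipation inequality, without a loop transformation or auxiliary passivity lemmas.

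## 1. Introduction

Passivity is a standard route to output synchronization of heterogeneous systems. On a strongly connected balanced graph with nonnegative weights, the storage functions of passive agents add up to a Lyapunov function for the network [1]. This argument can fail when an agent is not passive or an edge weight is negative. Recent work offsets a shortage of passivity in the agents by a surplus in the links of an undirected graph [2, 3], or treats diffusive coupling as a quadratic constraint [4].

Another remedy is to connect a compensator in parallel with each agent. The technique comes from adaptive control [5], and [6] applies it to synchronization. Li, Lestas and Qiu [7] use it against both obstacles. Their Theorem 2 constructs a passivating PFC from the partial fractions of a multi-input multi-output (MIMO) agent. Their Theorem 3 shows that a PFC can synchronize passive agents when the Laplacian is indefinite. We know of no proofs of these two statements other than those in [7].

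Most of the technical work in [7] lies in the passivation theorem. Its proof computes the Hermitian part of each conjugate pair of compensated fractions. First-order fractions are put over a common denominator, and the coefficients of the numerator are examined. Higher-order fractions need a second, longer expansion and two sets of polar coordinates. The gains found for the different orders are then added.

The present note makes the following contributions.

1. We prove the passivation theorem without either expansion. The compensated system is split into first-order lags with real symmetric gains and a remainder, and the remainder is bounded once, in norm. The resulting condition contains both the MIMO bound and the single-input single-output (SISO) bound of [7].
2. We prove the synchronization theorem directly from the loop equations. The saving here is smaller, because the original proof is already short. We keep its Lyapunov function and its last step. The loop transformation, the two lemmas on output feedback passivity and the feedback passivity theorem are replaced by a three-line calculation.

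The ingredients are classical. Our estimate starts from the output strict passivity of a first-order lag. The same property underlies the secant criterion for cascades [8], and [9] uses it to passivate a cascade by a constant feedforward gain. Enforcing positive realness one fraction at a time appears in macromodeling [10] as well as in [7]. The form of the compensator is due to [7].

Section 2 fixes the definitions, and Section 3 states the two problems. Sections 4 and 5 prove the results on agents and on graphs, respectively. Section 6 concludes.

## 2. Preliminaries

*Notation:* $M^T$, $M^*$ and $M^H$ are the transpose, the entrywise conjugate and the conjugate transpose of a matrix $M$. Real and imaginary parts are taken entrywise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Inequalities between Hermitian matrices refer to the semidefinite order. The vector $\mathbf 1$ has all entries equal to one.

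### 2.1. Signed weighted graphs

Consider a directed graph on $N\ge2$ nodes with real edge weights $a_{ik}$ of either sign. Its Laplacian $L$ is defined by $(Lw)_i=\sum_k a_{ik}(w_i-w_k)$, so that $L\mathbf 1=0$. The graph is *weight-balanced* if also $\mathbf 1^TL=0$. For agents with $m$ outputs we put $\mathbf L=L\otimes I_m$.

### 2.2. Passivity and positive realness

Let $\dot x=f(x,u)$, $y=h(x,u)$, with $f$ locally Lipschitz and $h$ continuous. This system is *input feedforward passive* with index $\nu$, written IFP($\nu$), if a differentiable storage function $V$ satisfies
$$\dot V\le u^Ty-\nu|u|^2 .$$
It is *passive* if this holds with $\nu=0$. As in [7], storage functions are positive definite and radially unbounded, and $V=0$ for a memoryless system.

A proper rational square matrix $H(s)$ is *positive real* if

1. it has no pole with positive real part;
2. $H(j\omega)+H(j\omega)^H\ge0$ for every real $\omega$ such that $j\omega$ is not a pole;
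3. its poles on the imaginary axis are simple, with Hermitian positive semidefinite residues.

When $H$ has real coefficients, $H(j\omega)^H=H^T(-j\omega)$, and positive realness is equivalent to passivity of a minimal realization [11, Chapter 6].

We also use Barbalat's lemma [11, Lemma 8.2]: a uniformly continuous function on $[0,\infty)$ whose integral converges tends to zero.

## 3. Parallel Compensation and Problem Statement

### 3.1. Linear agents

Let $P(s)$ be a strictly proper $m\times m$ transfer matrix with real coefficients. Expand it as
$$P(s)=\sum_{l=1}^n\sum_{k=1}^{k_l}\frac{R_{lk}}{(s+d_l)^k},\tag{1}$$
where the $d_l$ are distinct. Write $d_l=\alpha_l+j\beta_l$ and $R_{l1}=X_l+jY_l$ in real and imaginary parts. Because $P$ has real coefficients, each index $l$ has a conjugate index $l'$ with
$$d_{l'}=d_l^*,\qquad R_{l'k}=R_{lk}^*.$$
For a real pole, $l'=l$.

Following [7], we assume that $P$ is IFP. All we use of this is that $P$ meets conditions 1 and 3 of Section 2.2. Thus every $\alpha_l\ge0$, and if $\alpha_l=0$, then $k_l=1$ and $R_{l1}=R_{l1}^H\ge0$. The compensator is
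$$C(s)=\sum_{l\in\mathcal S}\frac{A_l}{s+d_l},\qquad \mathcal S=\{l:\alpha_l>0\},\tag{2}$$
with real gain matrices $A_l$. It is stable, and it has real coefficients when $A_{l'}=A_l$.

The first problem is to find gains for which $P+C$ is positive real.

### 3.2. Networks

Now let $P$ denote $N$ possibly nonlinear agents stacked together, each with $m$ inputs and outputs. Let $C$ denote their stacked compensators:
$$P:\ \dot x_1=f_1(x_1,u_1),\ \ y_1=h_1(x_1);\qquad C:\ \dot x_c=f_c(x_c,u_c),\ \ y_c=h_c(x_c,u_c).\tag{3}$$
This includes the input-affine agents of [7]. We call $C$ *stable* if $y_c(t)\to0$ whenever $u_c(t)\to0$. The interconnection is
$$u_1=e_1-y_2,\qquad u_c=-y_2,\qquad y_2=\mathbf Lw,\qquad w=e_2+y_1+y_c.\tag{4}$$
For $e_1=e_2=0$ this is the network $u_1=u_c=-\mathbf L(y_1+y_c)$ of [7]. The external inputs serve only to express closed-loop passivity; see Remark 4.

As in [7], the loop is assumed to be well-posed. We use the usual state-space meaning: the state $x=(x_1,x_c)$ and the external inputs determine the loop signals uniquely and continuously.[^1]

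The second problem is to show, for $e_1=e_2=0$, that the outputs *synchronize*. This means $|y_{1i}(t)-y_{1k}(t)|\to0$ for all agents $i,k$ and all initial states.

[^1]: Continuity is also presupposed by the use of LaSalle's principle in [7], and it follows from unique solvability. Indeed, the continuous map $(x,w)\mapsto(x,\,w-h_1(x_1)-h_c(x_c,-\mathbf Lw))=(x,e_2)$ is then a bijection of a Euclidean space onto itself. By Brouwer's invariance of domain, such a map has a continuous inverse.

## 4. Compensation of Agent Dynamics

A stable lag $g=1/(j\omega+d)$ has real part $\mathrm{Re}[d]\,|g|^2$. It can therefore absorb any term of size $|g|^2$, whatever the phase of that term. The higher-order fractions in (1) are at most of this size. The imaginary parts of the residues can be absorbed too, because they multiply a difference of two lags, and such a difference is a constant multiple of their product.

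**Theorem 1.** *Let $P$ be the IFP system (1). For $l\in\mathcal S$ put*
$$\mu_l=\frac{|\beta_l|\,\|Y_l\|}{\alpha_l}+\sum_{k=2}^{k_l}\frac{\|R_{lk}\|}{\alpha_l^{\,k-1}}.$$
*Suppose that, for each $l\in\mathcal S$, the matrix $A_l+X_l$ is symmetric and*
$$A_l+X_l\ge\mu_lI.\tag{5}$$
*Then $P+C$ is positive real, with $C$ given by (2).*

**Proof.** Since $C$ is stable, $P+C$ inherits conditions 1 and 3 from $P$. For condition 2, fix $\omega$ such that $j\omega$ is not a pole. The terms of $P(j\omega)+C(j\omega)$ with $\alpha_l=0$ are skew-Hermitian and contribute nothing. Let $G$ be the sum of the other terms. From now on, $l$ runs over $\mathcal S$.

The numbers $g_l=1/(j\omega+d_l)$ satisfy
$$\mathrm{Re}[g_l]=\alpha_l|g_l|^2,\qquad |g_l|\le1/\alpha_l,\qquad j(g_l-g_{l'})=2\beta_l\,g_lg_{l'}.$$
Since $Y_{l'}=-Y_l$, we have $\sum_l jY_lg_l=\frac12\sum_l jY_l(g_l-g_{l'})=\sum_l\beta_lY_l\,g_lg_{l'}$. Hence
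$$G=\sum_l(A_l+X_l)g_l+E,\qquad E=\sum_l\Big(\beta_lY_l\,g_lg_{l'}+\sum_{k=2}^{k_l}R_{lk}\,g_l^k\Big).$$
Now $|g_l|^k\le\alpha_l^{2-k}|g_l|^2$ for $k\ge2$, and $|g_lg_{l'}|\le\frac12(|g_l|^2+|g_{l'}|^2)$. The weight $|\beta_l|\,\|Y_l\|$ is the same for $l$ and $l'$, so
$$\|E\|\le\sum_l\mu_l\alpha_l|g_l|^2=\sum_l\mu_l\,\mathrm{Re}[g_l].$$
Therefore $\frac12(G+G^H)\ge\sum_l(A_l+X_l-\mu_lI)\,\mathrm{Re}[g_l]\ge0$. ∎

The passivation theorem of [7] follows, with its exact constants, from the triangle inequality.

**Corollary 1** ([7, Theorem 2]). *Let $P$ be the IFP system (1), with $R_{l1}=R_{l1}^T$ for all $l$. Suppose that, for each $l\in\mathcal S$, the gain $A_l$ is real symmetric and*
$$A_l\ge\left(\frac{\|\mathrm{Im}[d_l]\,\mathrm{Im}[R_{l1}]\|}{\mathrm{Re}[d_l]}+\sum_{k=1}^{k_l}\frac{\|R_{lk}+R_{lk}^H\|+\|R_{lk}^H-R_{lk}\|}{2\,\mathrm{Re}[d_l]^{k-1}}\right)I.\tag{6}$$
*Then $P+C$ is positive real, with $C$ given by (2).*

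**Proof.** Every square matrix satisfies $2\|R\|\le\|R+R^H\|+\|R^H-R\|$, so (6) gives $A_l\ge(\mu_l+\|R_{l1}\|)I$. The matrix $X_l=\frac12(R_{l1}+R_{l1}^H)$ is symmetric and has norm at most $\|R_{l1}\|$. Thus (5) holds. ∎

**Remark 1.** For $m=1$, the intermediate condition $A_l\ge\mu_l+|R_{l1}|$ is the SISO bound of [7, Corollary 1], so that result is proved as well.

**Remark 2.** The gains $A_l=\mu_lI-X_l$ satisfy the hypotheses of Theorem 1 whether or not the residues are symmetric. They also satisfy $A_{l'}=A_l$, so this compensator has real coefficients.

### Example 1

Take
$$P(s)=\frac{1+2j}{s+1+j}+\frac{1-2j}{s+1-j}=\frac{2s+6}{s^2+2s+2},$$
with the same gain $A$ at both poles. Condition (6) requires $A\ge5$, and the SISO bound of [7] requires $A\ge2+\sqrt5$. Condition (5) requires only $A\ge1$. This threshold is exact, because
$$\mathrm{Re}\,[P(j\omega)+C(j\omega)]=\frac{2(A-1)\omega^2+4(A+3)}{\omega^4+4}.$$
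For the double pole $P(s)=1/(s+0.5)^2$, condition (5) gives $A\ge2$, the threshold observed in [7, Example 2].

## 5. Compensation over Signed Weighted Graphs

We return to the network (3), (4). Following [7], the effect of negative weights is measured by a real number $r$ such that
$$rL^TL+\tfrac12(L+L^T)\ge0.\tag{7}$$
Taking the Kronecker product with $I_m$ gives $-w^T\mathbf Lw\le r|\mathbf Lw|^2$ for every $w\in\mathbb R^{mN}$.

The next result is [7, Theorem 3]. That statement also assumes weight balance and strong connectivity, which the proof does not need once (7) is given.

**Theorem 2.** *Let the loop (3), (4) be well-posed, and let every agent be passive. Suppose that $L$ satisfies (7) and has zero as a simple eigenvalue. If $C$ is stable and IFP($\nu$) with $\nu>r$, then the loop is passive from $(e_1,e_2)$ to $(y_1,y_2)$. For $e_1=e_2=0$, the outputs synchronize.*

**Proof.** Let $V$ be the sum of the storage functions of the agents and of $C$. By (4) and (7),
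$$\begin{aligned}
\dot V&\le y_1^T(e_1-y_2)-y_c^Ty_2-\nu|y_2|^2\\
&=e_1^Ty_1+e_2^Ty_2-w^T\mathbf Lw-\nu|\mathbf Lw|^2\\
&\le e_1^Ty_1+e_2^Ty_2-(\nu-r)|y_2|^2 .
\end{aligned}$$
This proves passivity.

Let $e_1=e_2=0$. Then $V$ does not increase, so the state $x$ is bounded and exists for all $t\ge0$. Integration gives $\int_0^\infty|y_2|^2dt\le V(x(0))/(\nu-r)$. By well-posedness, $\dot x$ and $y_2$ are continuous functions of $x$. Hence $\dot x$ is bounded and $|y_2(t)|^2$ is uniformly continuous. Barbalat's lemma gives $y_2\to0$.

Since $u_c=-y_2$ and $C$ is stable, $y_c\to0$. Thus $\mathbf Ly_1=y_2-\mathbf Ly_c\to0$. As zero is a simple eigenvalue, the row space of $L$ is $\mathbf 1^\perp$. Each difference $y_{1i}-y_{1k}$ is therefore a fixed linear function of $\mathbf Ly_1$, and it tends to zero. ∎

**Remark 3.** If the graph is weight-balanced and zero is a simple eigenvalue of $L$, then (7) holds with $r=1/\sigma$, where $\sigma$ is the smallest nonzero singular value of $L$. To see this, let $v$ be the orthogonal projection of $z\in\mathbb R^N$ onto $\mathbf 1^\perp$. Then $Lz=Lv$ is orthogonal to $\mathbf 1$, and $|v|\le|Lz|/\sigma$. Hence $z^TLz=v^TLz\ge-|Lz|^2/\sigma$.

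**Remark 4.** The network in [7] has its external inputs set to zero. Its passivity is proved there for the feedback connection of $P$ with the block formed by $\mathbf L$ and $C$, and (4) has the ports of that connection. The choice matters. If $e_1$ were also fed to $C$, and the output were $(y_1+y_c,\,y_2)$, the assertion would be false for indefinite $L+L^T$. Take integrator agents, $C=\nu I$, a constant $e_2$ with $e_2^T\mathbf Le_2<0$, and $e_1=\mathbf Le_2$. The zero state is then an equilibrium at which the supply rate is $e_2^T\mathbf Le_2<0$. The synchronization statement does not depend on the choice of ports.

### Example 2

Join two scalar integrators by an undirected edge of weight $-1$. The eigenvalues of $L$ are $0$ and $-2$, and Remark 3 gives $r=1/2$. With $C=\nu I$, the loop is well-posed for $\nu\ne1/2$, and the output difference $\delta$ obeys
$$(1-2\nu)\dot\delta=2\delta .$$
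The outputs synchronize exactly when $\nu>1/2$. Thus the threshold in Theorem 2 cannot be lowered in general.

## 6. Conclusion

The passivation theorem of [7] follows from one bound on products of first-order lags, and that bound also permits smaller gains. The synchronization theorem follows from one dissipation inequality and Barbalat's lemma. Condition (5) is sufficient but not necessary in general, since it does not let a surplus at one pole offset a shortage at another. Finding the least passivating gains for a general MIMO agent is not addressed here.

## References

[1] N. Chopra, M. W. Spong, Passivity-based control of multi-agent systems, in: Advances in Robot Control, Springer, 2006, pp. 107–134.

[2] Y. Su, S. Z. Khong, L. Su, Passivity compensation: A distributed approach for consensus analysis in heterogeneous networks, arXiv:2509.00865 (2025).

[3] Y. Su, S. Z. Khong, L. Su, Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach, arXiv:2603.14516 (2026).

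[4] A. V. Proskurnikov, Diffusive coupling as a quadratic constraint: Synchronization and stability in heterogeneous networks, Systems & Control Letters 215 (2026) 106502.

[5] I. Bar-Kana, On parallel feedforward and simplified adaptive control, IFAC Proceedings Volumes 20 (2) (1987) 99–104.

[6] H. Kim, S. Kim, J. Back, H. Shim, J. H. Seo, Design of stable parallel feedforward compensator and its application to synchronization problem, Automatica 64 (2016) 208–216.

[7] M. Li, I. Lestas, L. Qiu, Parallel feedforward compensation for output synchronization: Fully distributed control and indefinite Laplacian, Systems & Control Letters (2022); arXiv:2110.12787.

[8] E. D. Sontag, Passivity gains and the "secant condition" for stability, Systems & Control Letters 55 (3) (2006) 177–183.

[9] M. Arcak, Diagonal stability for a class of interconnected passive systems, arXiv:math/0504275 (2005).

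[10] L. De Tommasi, M. de Magistris, D. Deschrijver, T. Dhaene, An algorithm for direct identification of passive transfer matrices with positive real fractions via convex programming, International Journal of Numerical Modelling 24 (2011) 375–386.

[11] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.
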